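# A Square-Root Law for Model Fragmentation in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning (DL), nodes train a common model by exchanging messages with their peers, and slow links can dominate the training time. Cutting models into fragments relieves this problem in experiments, yet the known worst-case rates of fragmented gossip do not improve with the number of fragments. We determine how much fragmentation can help. For smooth nonconvex losses in high dimension and exact local gradients, we find the minimax training time up to logarithmic factors, for every number $K$ of fragments and every profile of compute, download and upload speeds. When $s$ slow uplinks are the bottleneck, the speedup over the best whole-model protocol is $\min\{K,\sqrt s\}$. It is attained by NestShare, a new serverless algorithm that sends fragments of gradient differences on nested time scales. The lower bound holds for arbitrary randomized protocols with arbitrary message contents. For stochastic gradients, we obtain matching bounds when compute and upload speeds are comparable across nodes.

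## 1 Introduction

Decentralized learning (DL) lets $n$ nodes minimize the average of their private losses without a server. In standard algorithms such as AD-PSGD [4] and Swift [5], each message carries a whole model. A node with a slow link, called a *communication straggler*, therefore contributes late or not at all.

Biswas et al. [1] proposed DivShare, which cuts each model into fragments and sends them to different peers. In their experiments this shortens training at equal traffic, and the gain stops growing once fragments are small enough. Their convergence bound, however, does not involve the number of fragments. The later worst-case rate of Mosaic Learning [2] is also independent of it. Can fragmentation make training provably faster than *every* whole-model protocol on the same network, and by how much?

Short messages arrive sooner, but they add no bandwidth. A protocol that takes steps $K$ times more often can upload only a $1/K$ fraction of a model per node and step. That budget must pay both for collecting gradients and for distributing the new model.

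We answer the question up to logarithmic factors. Suppose node $i$ needs $c_i$ seconds to compute a gradient, $\delta_i$ to download a model, and $\tau_i$ to upload one. With $L$-smooth local losses, initial gap $\Delta$ and exact gradients, the optimal time to reach gradient norm $\varepsilon$ in high dimension is

$$
\widetilde\Theta\left(\max_i(c_i+\delta_i+\tau_i)+\frac{L\Delta}{\varepsilon^2}\cdot\frac{\|c\|_1+\|\delta\|_1+\|\tau\|_1/K+\|\tau\|_2}{n}\right).\tag{1}
$$

Whole-model protocols pay the $\ell_1$ norm of the upload times. Fragmentation lowers this to the $\ell_2$ norm, and no further.

**Contributions.**

1. We design NestShare (Sec. 3), which attains (1) without any bound on data heterogeneity (Theorem 1). It keeps the iteration count of gradient descent, up to a logarithm, while nodes upload as little as $\widetilde O(1/\sqrt n)$ of a model per step, relaying included.
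2. We prove that every term of (1) is necessary, even for protocols that encode messages arbitrarily and query gradients anywhere (Theorem 2).
3. We extend both bounds to stochastic gradients, and derive the useful number of fragments from the network speeds and the noise (Sec. 5).

## 2 Background and preliminaries

### 2.1 Whole-model and fragmented DL

A model consists of $d$ words of $w$ bits. With $K$ fragments, where $K$ divides $d$, a message consists of $d/K$ words. The fragmentation fraction of [1] is thus $1/K$, and $K=1$ is whole-model exchange. A message may hold parameters, gradients or any other bit string. The bandwidth of a node does not depend on $K$.

### 2.2 System model

There are $n\ge2$ reliable nodes. They share a clock and a random seed, and any node can address any other. Capacity is attached to nodes, as in the send queue of [1] and in models of peer-to-peer file sharing [13]. Node $i$ has three resources that work in parallel, each in non-overlapping *slots*.

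- A **compute slot** lasts $c_i>0$ seconds. The node chooses a query point at its start and obtains a stochastic gradient at its end.
- An **upload slot** lasts $\tau_i/K>0$ seconds. The node chooses a message and one recipient at its start. The message enters the recipient's mailbox at its end.
- A **download slot** lasts $\delta_i/K>0$ seconds. A waiting message is selected at its start, by any rule depending on the node's state and mailbox. The node learns the content and sender at its end.

Slots may be left idle. Their start times may depend on the seed but are fixed before training, so real-valued timing cannot encode data. All other local computation is free.

## 3 Design of NestShare

### 3.1 NestShare in a nutshell

For intuition, suppose that all uplinks are equal and that a round is long enough to upload a fraction $1/M$ of a model. During $h$ rounds, the network can deliver a model to a fraction $q=h/M$ of the nodes. Each of them can return a fraction $q$ of a vector. Together, these two samplings inflate variance by $q^{-2}$.

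If steps have length $r$, gradients change by at most $Lrh$ over these rounds. The estimate of the average change therefore has variance about

$$
q^{-2}(Lrh)^2/n=M^2L^2r^2/n,
$$

which does not depend on $h$. Adding up $M$ one-round changes would multiply this variance by $M$ and limit $M$ to $n^{1/3}$. NestShare instead writes the current gradient as a telescoping sum with one term for each $h=1,2,4,\dots$. Only logarithmically many terms contribute, so $M$ can reach $\sqrt n$. On unequal links, each node works at the time scales that its speed allows.

### 3.2 Problem formulation

Node $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and $F=\frac1n\sum_if_i$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla F(x)\|\le\varepsilon$. A protocol *succeeds in time $T$* if, on every instance satisfying Assumptions 1 and 2 below, with probability at least $2/3$ all nodes output $\varepsilon$-stationary points at time $T$. Let $T^*(K)$ be the infimum of such $T$ over all protocols. Protocols know the speeds and the parameters $L,\Delta,\sigma,\varepsilon$.

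Bars denote averages over nodes. We write

$$
\rho=\frac{L\Delta}{\varepsilon^2},\qquad \Lambda=\max_i(c_i+\delta_i+\tau_i),\qquad \Gamma=\bar c+\bar\delta+\frac{\bar\tau}K+\frac{\|\tau\|_2}n,
$$

$$
v=\frac{\bar c\,\sigma^2}{n\varepsilon^2},\qquad \Gamma_\sigma=\Gamma+v+(\bar\tau^2v)^{1/3}.
$$

### 3.3 The NestShare algorithm

**Pieces and relays.** Let $M$ be the largest power of two not exceeding $\max\{1,\bar\tau/\Gamma_\sigma\}$. Cut the coordinates into $M$ *pieces* of nearly equal size. Partition the nodes into *clusters* of at most $4M$ nodes, each containing $M$ *relays* with $\delta_i+\tau_i/M\le6\Gamma_\sigma$. Lemma 4 shows that this is possible.

Relay $j$ of a cluster stores piece $j$ of the iterates. The relays for piece $j$ form a balanced binary tree, and the $M$ roots form one more such tree.

**Levels.** For node $i$, let $P_i$ and then $p_i$ be the smallest powers of two satisfying

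$$
P_i\ge\max\Big\{M,\frac{c_i+\delta_i+\tau_i}{\Gamma_\sigma}\Big\},\qquad p_i\ge\max\Big\{\frac{P_i}M,\frac{c_i+\delta_i}{\Gamma_\sigma}\Big\}.
$$

A *level* is a power of two $h\ge1$. Node $i$ is *eligible* at level $h$ if $p_i\le h\le P_i$. It then has sampling rate $q_{i,h}=h/P_i$. Batch sizes are $b_{i,h}=\lceil C_0h\Gamma_\sigma/c_i\rceil$, with $C_0=5\cdot10^4$.

For each $h$, split every cluster into at most $4h$ *groups* of size at most $\max\{1,M/h\}$. The rates in a group sum to at most one. Define the anchor

$$
A_h(t)=h\max\{0,\lfloor t/h\rfloor-1\}.
$$

**Reporting tasks.** For each level $h$ and each $a\in\{0,h,2h,\dots\}$, every group does the following during rounds $a,\dots,a+h-1$, with fresh randomness.

1. Using the seed, elect at most one eligible member, choosing $i$ with probability $q=q_{i,h}$.
2. The cluster's relays send $x_a$ and $x_{a'}$ to $i$. Here $a'=A_{2h}(a+h)$ if $h<P_i$, and $a'=0$ if $h=P_i$.
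3. Node $i$ estimates $\nabla f_i(x_a)-\nabla f_i(x_{a'})$ from $b_{i,h}$ samples at each point.
4. It sends a uniformly random set of $qM$ pieces of the estimate, chosen using the seed, to the corresponding relays.

The group's *report* $Z_{h,G,a}$ equals $q^{-2}$ times the estimate on those pieces and zero elsewhere. It is zero if nobody is elected.

**Update tasks.** Initially $x_0=0$, and each node sends its relays an estimate $\hat g_i$ of $\nabla f_i(0)$ from $b_{i,1}$ samples. Set

$$
\kappa=\sqrt{\log_2(2M)},\qquad r=\frac{\varepsilon}{3000\kappa L},\qquad R=\Big\lceil\frac{20\Delta}{r\varepsilon}\Big\rceil.
$$

In round $t=0,\dots,R-1$, the relays use their trees to compute

$$
g_t=\frac1n\Big(\sum_i\hat g_i+\sum_{h\le t}\sum_GZ_{h,G,A_h(t)}\Big).
$$

The roots compute $\|g_t\|$ and send the pieces of $x_{t+1}=x_t-rg_t/\|g_t\|$ back down, with $0/0=0$. At the end, the relays send one uniformly chosen iterate among $x_0,\dots,x_{R-1}$ to all nodes.

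**Precision.** Iterates are rounded coordinatewise to the nearest multiple of $r/\sqrt d$. Local estimates are rounded to the nearest multiple of $\eta=Lr/(2n\sqrt d)$, and are sent and summed as integers modulo $2^w$.

## 4 Convergence analysis

**Notations.** Unmarked norms are Euclidean or operator norms. The symbols $O$, $\gtrsim$ and $C$ refer to universal constants. A tilde hides factors polylogarithmic in $n$, $d$ and $\rho$.

**Assumption 1 (Losses).** Each $\nabla f_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Gradients).** A query at $x$ by node $i$ uses fresh randomness and returns a vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Theorem 1 (Convergence of NestShare).** *If $\rho\ge1$ and $w\ge C\log(nd\rho)$, then NestShare succeeds in time*

$$
O\big(\Lambda+\rho\,\Gamma_\sigma\log^{3/2}n\big).
$$

The proof is in Appendix B. For the converse, let

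$$
Q=2n+(\Lambda+\rho\Gamma_\sigma)\sum_i\frac1{c_i},\qquad v_0=\frac{c_{\min}\sigma^2}{n\varepsilon^2}.
$$

The number $Q$ bounds the total number of queries and outputs up to time $\Lambda+\rho\Gamma_\sigma$.

**Theorem 2 (Lower bound for all protocols).** *If $\rho\ge C$, $w\ge\log_2(2nd)$ and $d\ge C\rho\log(\rho Q)$, then*

$$
T^*(K)\ \gtrsim\ \frac{\rho\,(\bar c+\bar\tau/K)}{\log n}+\frac{\Lambda+\rho\Gamma}{w\log n}+\frac{\rho}{w}\Big(v_0+(\tau_{\min}^2v_0)^{1/3}\Big).
$$

The proof is in Appendix C. The two theorems give the main result.

**Corollary 3 (Minimax time).** *Assume the conditions of both theorems, with $w=\Theta(\log(nd\rho))$.*

1. *If $\sigma=0$, then $T^*(K)=\widetilde\Theta(\Lambda+\rho\Gamma)$ for all speeds and all $K$.*
2. *If $\bar c=O(c_{\min})$ and $\bar\tau=O(\tau_{\min})$, then $T^*(K)=\widetilde\Theta(\Lambda+\rho\Gamma_\sigma)$ for all $\sigma$ and all $K$.*

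*Remark 1.* The full delay $\Lambda$ of the slowest node is paid only a constant number of times. Afterwards its effect is divided by $n$. The leading term in $\varepsilon$ is $\bar c\sigma^2L\Delta/(n\varepsilon^4)$, so NestShare has linear speedup. Unlike the analysis of [1], Theorem 1 restricts neither the total delay nor the differences between local gradients.

*Remark 2.* In the usual hard function with $N$ chained steps [14], a query needs correlation only about $N^{-1/2}$ with a hidden direction to advance. Such a query may be described in far fewer than $d$ bits. Our construction separates the record of progress from the secret needed to advance. Progress is stored in many small blocks, while two large registers are reused at each step to test fresh secrets of order $d$ bits.

## 5 Evaluation

We evaluate the bounds analytically. Throughout, we omit logarithms and take $\rho\ge n$, so that $\Lambda\le\rho\Gamma$.

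### 5.1 Comparison with baselines

Let $\sigma=0$. Suppose $s$ nodes have upload time $\tau$, and all other times are at most $\tau/n$.

| Protocol | Time divided by $\rho$ |
|---|---|
| Synchronous gradient descent with pipelined all-reduce | $\tau$ |
| Best whole-model protocol | $\tau s/n$ |
| NestShare, and the optimum, with $K$ fragments | $\tau\max\{s/K,\sqrt s\}/n$ |

The second row is a lower bound for whole-model gossip with any choice of peers, local steps, tracking or momentum. With $K\ge\sqrt s$, the $s$ stragglers cost what $\sqrt s$ stragglers cost without fragmentation.

### 5.2 Sensitivity analysis

**Number of fragments.** For $\sigma=0$ and arbitrary speeds,

$$
\frac{T^*(1)}{T^*(K)}=\widetilde\Theta\left(\min\Big\{K,\ \frac{\|\tau\|_1}{\|\tau\|_2},\ 1+\frac{\bar\tau}{\bar c+\bar\delta}\Big\}\right).
$$

The gain is linear in $K$ until it saturates, at no more than $\|\tau\|_1/\|\tau\|_2\le\sqrt n$ fragments.

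**Link asymmetry.** If downloads are as slow as uploads, no protocol gains more than logarithmic factors in the worst case. Large worst-case gains require the uplinks to be the bottleneck.

**Gradient noise.** With identical nodes, noise adds the entry $1+(\tau/v)^{1/3}$ to the minimum above.

## 6 Related work

**Fragmented DL.** Our question comes from DivShare [1]. Mosaic Learning [2] matches the worst-case rate of unfragmented gossip and studies consensus for identical quadratic losses. SPICE [3] finds experimentally that sparse messages to more peers improve training. These works do not prove a separation from all whole-model protocols.

**Optimal time complexity.** The closest minimax result is due to Tyurin [6], for graphs with symmetric per-edge bandwidths. There only the average loss is assumed smooth, and with heterogeneous data every step pays for the slowest node and the minimum cut. We assume that each loss is smooth, as [1] does. The downlink barriers of [7, 9] anticipate our term $\bar\delta$. The lower bounds in [6, 7, 9] concern zero-respecting methods with prescribed types of compressor, whereas Theorem 2 restricts neither queries nor encodings.

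**Compression.** MARINA [10] saves a factor $\sqrt n$ in uplink traffic when a server broadcasts the model for free. M3 [9] and M4 [8] compress in both directions, and gain up to $n^{1/3}$ on symmetric server links when an additional structural parameter is small. Our cube-root noise term already appears in the upper bound for M4; Theorem 2 shows that it is unavoidable in our model. NestShare gains up to $\sqrt n$ under smoothness alone while charging model distribution to the same slow uplinks. This requires faster downloads.

**Techniques.** Telescoping over several time scales is the idea of nested variance reduction [11], and one tree per piece is the idea of SplitStream [12]. Our lower bound builds on chain functions [14], splitting a chain between machines [15], hidden random directions [16], and oracles that reveal progress with small probability [17].

## 7 Final remarks

Fragmentation improves the worst-case time of DL by a factor that is linear in the number of fragments and capped by the square root of the number of upload stragglers.

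**Scope.** The results describe the best possible protocol. They do not show that DivShare's averaging rule attains the gain. NestShare uses known, static speeds and a common clock. We have not optimized its constants or tested it experimentally.

**Remaining gaps.** Logarithmic factors separate the two theorems. With noisy gradients and very unequal speeds, Theorem 1 still holds, but we do not claim that its noise terms are optimal.

## A Table of notations

| Notation | Description |
|---|---|
| $n,d,K,w$ | Nodes, dimension, fragments per model, bits per word |
| $c_i,\delta_i,\tau_i$ | Time to compute a gradient, download a model, upload a model |
| $\rho$ | $L\Delta/\varepsilon^2$ |
| $\Lambda,\Gamma,\Gamma_\sigma$ | Start-up time, time per step without noise, and with noise |
| $M,p_i,P_i$ | Number of pieces, lowest and highest level of node $i$ |
| $r,R$ | Step length, number of rounds |
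| $N,\theta$ | Number and nominal length of stages in the lower bound |

## B Proof of Theorem 1

**Lemma 4 (Parameters).** *We have $M\le\min\{K,\sqrt n\}$, $\bar\tau/M\le2\Gamma_\sigma$ and $M^2v\le\Gamma_\sigma$. Moreover $p_i\le P_i\le Mp_i$, $\|P\|_2\le4n$ and $\|p\|_1\le18n$. The clusters of Sec. 3.3 exist.*

*Proof.* The claims about $M$ follow from its definition, since $\Gamma_\sigma$ is at least each of $\bar\tau/K$, $\|\tau\|_2/n\ge\bar\tau/\sqrt n$, $v$ and $(\bar\tau^2v)^{1/3}$. The inequalities between $p_i$ and $P_i$ are immediate.

From $P_i\le2M+2(c_i+\delta_i+\tau_i)/\Gamma_\sigma$ we get

$$
\|P\|_2\le2M\sqrt n+2\,\frac{\|c\|_1+\|\delta\|_1+\|\tau\|_2}{\Gamma_\sigma}\le4n,\qquad \frac{\|P\|_1}M\le2n+2n+4n.
$$

Hence $\|p\|_1\le2(8n+n)=18n$.

The average of $\delta_i+\tau_i/M$ is at most $3\Gamma_\sigma$, so at least $\lceil n/2\rceil\ge M$ nodes qualify as relays. They supply $\lfloor\lceil n/2\rceil/M\rfloor\ge n/(4M)$ clusters. Spreading the other nodes evenly gives clusters of size at most $4M$. ∎

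**Lemma 5 (Schedule).** *Rounds of length $C\Gamma_\sigma\log n$ suffice. Initialization and output take $O(\Lambda+\Gamma_\sigma\log n)$ seconds.*

*Proof.* A piece fits in at most $3K/M$ messages. It therefore uses at most $3\tau_i/M$ seconds of upload slots and $3\delta_i/M$ seconds of download slots.

Run slots back to back, and reserve every second slot for the trees. One tree hop takes $O(\Gamma_\sigma)$ seconds, and an update needs $O(\log n)$ hops.

There are $O(\log n)$ levels because $P_i\le4n$. Deal the remaining slots of each resource cyclically among the levels, with separate turns for relaying and reporting. A window of level $h$ has five consecutive phases. Each cluster elects at most $4h$ nodes, so the slot time needed at any one node is bounded as follows.

| Phase | Slot time |
|---|---|
| Relay $j$ uploads iterates | $8h\cdot3\tau_j/M\le144h\Gamma_\sigma$ |
| Node $i$ downloads them | $6\delta_i\le6h\Gamma_\sigma$ |
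| Node $i$ computes | $2b_{i,h}c_i\le2(C_0+1)h\Gamma_\sigma$ |
| Node $i$ uploads | $3q_{i,h}\tau_i\le3h\Gamma_\sigma$ |
| Relay $j$ downloads reports | $4h\cdot3\delta_j/M\le72h\Gamma_\sigma$ |

Each bound is at least the length of one slot of the resource concerned. With time sharing, each phase thus finishes in $O(h\Gamma_\sigma\log n)$ seconds, and all five fit in $h$ rounds. The seed determines the schedule, so messages need no headers.

In initialization and output, each node handles $O(M)$ pieces and computes for at most $C_0\Gamma_\sigma+c_i$ seconds. ∎

We first analyze the algorithm with unbounded integers, and treat the reduction modulo $2^w$ at the end.

**Lemma 6 (Estimation error).** *For every $t$, $\ \mathbb E\|g_t-\nabla F(x_t)\|\le67\kappa Lr+\varepsilon/100$.*

*Proof.* Rounding moves an iterate by at most $r/2$, so steps have length at most $3r/2$. Since $\sum_hq_{i,h}^{-2}\le\frac43M^2$, rounding the local estimates changes $g_t$ by at most $(1+\frac43M^2)\eta\sqrt d/2\le Lr$. It remains to study the unrounded estimates along the actual iterates.

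*Staleness.* Fix $t$ and define

$$
y_{i,h}=\begin{cases}\nabla f_i(x_{A_h(t)})-\nabla f_i(x_{A_{2h}(t)}),&p_i\le h<P_i,\\ \nabla f_i(x_{A_h(t)})-\nabla f_i(0),&h=P_i.\end{cases}
$$

For $h>t$ this vector is zero. For $h\le t$ it is the difference estimated in the window starting at $a=A_h(t)$, because $A_{2h}(a+h)=A_{2h}(t)$. The sum telescopes:

$$
\nabla f_i(0)+\sum_hy_{i,h}=\nabla f_i(x_{A_{p_i}(t)}).
$$

Since $t-A_{p_i}(t)\le2p_i$, the average of these gradients is within $3Lr\|p\|_1/n\le54Lr$ of $\nabla F(x_t)$.

*Orthogonality.* Condition on the initial estimates and on all reports whose windows start before round $a$. This determines $x_0,\dots,x_a$. The reports starting at $a$ are then independent. A given piece of node $i$ is reported with probability $q_{i,h}^2$, so for $a=A_h(t)$ the conditional mean of $Z_{h,G,a}$ is the sum of $y_{i,h}$ over the eligible members of $G$.

The windows used in $g_t$ are deterministic. Hence the centered reports in $g_t$ and the errors of the $\hat g_i$ are pairwise orthogonal in $L^2$.

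*Variance.* At most one member of a group is elected. The conditional second moment of its report is therefore at most

$$
\sum_{i\in G\text{ eligible}}q_{i,h}^{-2}\big(\|y_{i,h}\|^2+2\sigma^2/b_{i,h}\big).
$$

If $h=P_i$, then $G=\{i\}$ and $q_{i,h}=1$, so the conditional variance is at most $2\sigma^2/b_{i,h}$. If $h<P_i$, the two anchors are at most $2h$ apart, which gives $q_{i,h}^{-2}\|y_{i,h}\|^2\le9L^2r^2P_i^2$. Each node has at most $\log_2M$ levels of this second kind.

Using $q_{i,h}^{-1}\le M$, $\sum_h1/h\le2$ and Lemma 4, the centered part of $g_t$ has second moment at most

$$
\frac{9L^2r^2\|P\|_2^2\log_2M}{n^2}+\frac{1+4M^2}{n^2}\sum_i\frac{\sigma^2c_i}{C_0\Gamma_\sigma}\le144\kappa^2L^2r^2+\frac{5\varepsilon^2}{C_0}.
$$

Taking a square root and adding the staleness and rounding errors proves the lemma. ∎

**Proof of Theorem 1.** For all vectors $u,g$ we have $\langle u,g/\|g\|\rangle\ge\|u\|-2\|g-u\|$. Smoothness and the bound $r/2$ on the rounding error give

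$$
F(x_{t+1})\le F(x_t)-\tfrac r2\|\nabla F(x_t)\|+2r\|g_t-\nabla F(x_t)\|+\tfrac98Lr^2.
$$

Summing over $t$ and applying Lemma 6,

$$
\frac1R\sum_{t<R}\mathbb E\|\nabla F(x_t)\|\le\frac{2\Delta}{rR}+271\kappa Lr+\frac{\varepsilon}{25}\le\frac\varepsilon4.
$$

The output is thus $\varepsilon$-stationary with probability at least $3/4$.

By Lemma 6 and Markov's inequality, with probability at least $19/20$ all estimation errors are at most $20R\varepsilon$. Also $\|x_t\|\le2rR$ and $\|\nabla F(x_t)\|\le\sqrt{2L\Delta}+2LrR$. On this event, the integer vectors $ng_t/\eta$ and $\sqrt d\,x_t/r$ have squared norms at most $(nd\rho)^{O(1)}$. For $w\ge C\log(nd\rho)$, the roots recover $g_t$ from its residues, and the modular algorithm agrees with the one analyzed.

The success probability is at least $7/10$. Lemma 5 and $R=O(\rho\sqrt{\log n})$ give the stated time. ∎

## C Proof of Theorem 2

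The claimed bound is $O(\Lambda+\rho\Gamma_\sigma)$, so it suffices to consider protocols that stop by time $\Lambda+\rho\Gamma_\sigma$. We count outputs as queries, so there are at most $Q$ queries. We draw a random instance and fix the seed, which makes the protocol and its slots deterministic.

### C.1 The hard losses

**Configurations.** Each configuration specifies a set $S$ of nodes, a time $\theta$ and a weight $B$. In (a)–(c), $s$ is any integer with $1\le s\le n/2$.

| | Choice of $S$ | $\theta$ | $B$ |
|---|---|---|---|
| (a) | the $s$ largest values of $c_i+\tau_i/K$ | $\min_{i\in S}(c_i+\tau_i/K)$ | $n/s$ |
| (b) | all but the $s$ largest $\delta_i$ | $\min_{i\notin S}\delta_i/(64w)$ | $n/s$ |
| (c) | the $s$ largest $\tau_i$ | $\min_{i\in S}\tau_i/(64w)$ | $n/\sqrt s$ |
| (d) | any $\lfloor n/2\rfloor$ nodes | $\max\{\theta_1,\theta_2\}$, defined in (2) | $3$ |

In all cases $n/|S|\le B$ and $n/(n-|S|)\le B$.

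**Random data.** Let $N=\lfloor\rho/(C_3B)\rfloor$ for a constant $C_3\ge1$ fixed below, and suppose for now that $N\ge1$. Set $m=\lceil3\ln(100QN)\rceil$ and $D=\lfloor(d-Nm)/2\rfloor$. The assumption on $d$ ensures $D\ge d/3$, $N\le D/4$ and $Q\le e^{D/2}$.

Write $z=(x,x',y_1,\dots,y_N)$, with *registers* $x,x'\in\mathbb R^D$ and blocks $y_j\in\mathbb R^m$. A leftover coordinate, if any, appears only in the term $\frac12\|z\|^2$ below.

Independently for each $j\in[N]$, draw three independent objects:

- A *key* $k_j\sim\mathcal N(0,I/D)$, split into shares as $k_j=\sum_{i\in S}u_{i,j}$. In (c) the shares are independent $\mathcal N(0,I/(sD))$ vectors. Otherwise $u_{i,j}=k_j/|S|$.
- A second key $k'_j\sim\mathcal N(0,I/D)$.
- A *latch* $\ell_j$, uniform in $\{\pm m^{-1/2}\}^m$.

Let $U$ have columns $k_j$, and let $U_i$ have columns $u_{i,j}$. Call the data *good* if $\|U\|\le2$, all $\|k'_j\|\le2$, all $n\|U_i\|\le2B$, and the keys within each of the two families are more than $1/16$ apart.

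A $D\times N$ standard Gaussian matrix has norm above $\sqrt D+\sqrt N+t$ with probability at most $e^{-t^2/2}$ [18]. Multiplying the maximal density by the volume shows that a key lies in a fixed ball of radius $t$ with probability at most $(\sqrt e\,t)^D$. So the data fail to be good with probability at most

$$
(n+2)e^{-D/8}+N^2(\sqrt e/16)^D\le1/100.
$$

**Building blocks.** Fix a smooth nonincreasing function $\phi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a vector $\omega$ of any dimension, let

$$
\beta_t(\omega)=\phi(\|\omega\|^2/t^2),\qquad W_t(\omega)=\frac{t^2}2\int_{\|\omega\|^2/t^2}^\infty\phi.
$$

Then $\beta_t=1$ on the ball of radius $t$, both functions vanish outside radius $2t$, and $\nabla W_t(\omega)=-\beta_t(\omega)\omega$. Put

$$
\gamma=\beta_{1/64},\qquad V=200\,W_4,\qquad\pi(\omega)=\beta_{R_0}(\omega)\,\omega.
$$

By scaling, the Jacobian of $\pi$ has norm at most a constant $C_1$ independent of $R_0$. Take $R_0=2C_1+3$. All these maps have bounded values and bounded first and second derivatives, uniformly in the dimension.

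**The objective.** Let $a_0=1$ and $a_{N+1}=0$. For $j\in[N]$, let

$$
a_j=\beta_{1/8}(y_j-\ell_j),\qquad e_j=a_{j-1}(1-a_j),\qquad \mathbf e=(e_1,\dots,e_N).
$$

For a large constant $A_0$, define $H=H_0-H_1-H_2-H_3$, where

$$
\begin{aligned}
H_0&=\tfrac12\|z\|^2-\sum_j\big[A_0W_{1/4}(y_j-\ell_j)+a_{j+1}V(y_j-\ell_j)\big],\\
H_1&=\langle U\pi(\mathbf e),\pi(x)\rangle,\\
H_2&=\sum_je_j\,\gamma(x-k_j)\,V(x'-k'_j),\\
H_3&=\sum_je_j\,\gamma(x'-k'_j)\,V(y_j-\ell_j).
\end{aligned}
$$

Informally, once $y_{j-1}$ reaches its latch, $H_1$ pulls $x$ to $k_j$. Then $H_2$ pulls $x'$ to $k'_j$, and $H_3$ pulls $y_j$ to $\ell_j$. Finally $H_0$ holds $y_j$ there, which frees both registers for the next step.

The function $H$ is the average of

$$
h_i=\begin{cases}H_0-n\langle U_i\pi(\mathbf e),\pi(x)\rangle-\dfrac n{|S|}H_3,&i\in S,\\[2mm] H_0-\dfrac n{n-|S|}H_2,&i\notin S.\end{cases}
$$

**Lemma 7 (No early stationary point).** *For a large enough universal $A_0$ and good data, $\|\nabla H(z)\|\le1/100$ implies $a_N=1$.*

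*Proof.* We have

$$
\nabla_{y_j}H=\ell_j+(1+\lambda_j)(y_j-\ell_j)+\mu_j\nabla a_j,
$$

where

$$
\lambda_j=A_0\beta_{1/4}(y_j-\ell_j)+200\big(a_{j+1}+e_j\gamma(x'-k'_j)\big)\beta_4(y_j-\ell_j)\ge0
$$

and $\mu_j$ is the partial derivative of $H$ with $a_j$ regarded as a variable. This variable occurs only in $e_j$, $e_{j+1}$ and one summand of $H_0$. Hence $|\mu_j|$ is bounded by a constant independent of $A_0$.

If $1/8\le\|y_j-\ell_j\|\le1/4$, then $\|\nabla_{y_j}H\|\ge A_0/8-O(1)>1$. So each $a_j$ is $0$ or $1$, with $\nabla a_j=0$. It follows that $(1+\lambda_j)\|y_j-\ell_j\|\le1.01$, and in particular $\beta_4(y_j-\ell_j)=1$. Since $\lambda_j\ge200$ forces $\|y_j-\ell_j\|<1/8$, we obtain

$$
a_{j+1}=1\ \text{ or }\ e_j\gamma(x'-k'_j)=1\quad\Longrightarrow\quad a_j=1.\tag{$*$}
$$

Suppose $a_N=0$, and let $j$ be the first index with $a_j=0$. By $(*)$, all later $a_l$ vanish. Thus $\pi(\mathbf e)=\mathbf e$ is the $j$th unit vector, and

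$$
\nabla_xH=x-\pi'(x)^\top k_j+\nu(x-k_j).
$$

Here $\nu\ge0$ because $\gamma$ is radially nonincreasing and $V\ge0$. Also $\nu=0$ unless $\|x-k_j\|\le1/32$. If $\|x\|\ge R_0$, this gradient has norm at least $R_0-2C_1=3$. Hence $\|x\|<R_0$, and the gradient equals $(1+\nu)(x-k_j)$. Therefore $\|x-k_j\|\le1/100$ and $\gamma(x-k_j)=1$.

Similarly, for some $\nu'\ge0$,

$$
\nabla_{x'}H=k'_j+\big(1+200\beta_4(x'-k'_j)+\nu'\big)(x'-k'_j).
$$

This first gives $\|x'-k'_j\|\le2.01$, so that $\beta_4(x'-k'_j)=1$. It then gives $\|x'-k'_j\|\le2.01/201<1/64$. Now $(*)$ yields $a_j=1$, a contradiction. ∎

**Lemma 8 (Regularity).** *For good data, each $\nabla h_i$ is $C_2B$-Lipschitz for a universal $C_2$. Moreover $H(0)-\inf H=O(N)$ and $\|\nabla H_2\|=O(1)$.*

*Proof.* Each $e_j$ depends on at most two adjacent blocks and has bounded derivatives. Along a unit direction, the first derivative of $\mathbf e$ therefore has $\ell_2$ norm $O(1)$, and the second has $\ell_1$ norm $O(1)$. By the chain rule, the Hessian of $\langle U_i\pi(\mathbf e),\pi(x)\rangle$ has norm $O(\|U_i\|)$.

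The same adjacency bounds the Hessian of $H_0$. Since the keys are separated, at most one summand of $H_2$ and one of $H_3$ is nonzero near any point. Their first and second derivatives are thus $O(1)$. Finally, $|H-\frac12\|z\|^2|=O(N)$. ∎

**Scaling and noise.** Let $f_i(z)=100\varepsilon\varsigma\,h_i(z/\varsigma)$ with $\varsigma=100C_2B\varepsilon/L$. For good data, these losses are $L$-smooth. Their average has initial gap $O(NB\varepsilon^2/L)$, which is at most $\Delta$ for large enough $C_3$. Being $\varepsilon$-stationary corresponds to $\|\nabla H\|\le1/100$. We work in the unscaled variables from now on.

Gradients are exact in (a)–(c). In (d), a query by a node outside $S$ multiplies the contribution of $H_2$ by $\xi/\alpha$, where $\xi$ is a fresh Bernoulli($\alpha$) *coin*. By Lemma 8, the scaled variance is at most $C_4\varepsilon^2(1-\alpha)/\alpha$. Assumption 2 therefore holds with $\alpha=\min\{1,C_4\varepsilon^2/\sigma^2\}$. We set

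$$
\theta_1=\frac{c_{\min}}{20n\alpha},\qquad\theta_2=\min\Big\{\tau_{\min},\Big(\frac{\tau_{\min}^2c_{\min}}{10^5w^2n\alpha}\Big)^{1/3}\Big\}.\tag{2}
$$

### C.2 The cost of one stage

A query *hits* $k_j$ if $\|x-k_j\|\le1/32$. It *hits* $k'_j$ if $\|x'-k'_j\|\le1/32$.

Let $J=K/(64w)$. An *entry* is either blank or a triple consisting of a node, a slot number in $[K]$ and a message content. There are at most $nK2^{wd/K}+1\le2^{2wd/K}$ possible entries. So there are at most $2^{d/32}$ lists of at most $J$ entries, once they are padded with blanks. We will use the following consequence repeatedly.

> **Guessing bound.** Suppose each such list determines candidate queries, at most $Q$ in total over all nodes, by a rule independent of a given key. Then some candidate hits that key with probability at most $Q\,2^{d/32}(\sqrt e/32)^D\le e^{-2D}$.

**Lemma 9 (One exchange).** *Consider configuration (a), (b) or (c), a key $k=\sum_{i\in S}u_i$, and an interval $I=[t_0,t_0+\theta)$. Fix all operations begun before $t_0$, together with their outcomes. Suppose queries begun in $I$ are answered by fixed functions, which may also depend on $u_i$ at a node $i\in S$. Then, with probability at least $19/20$, no node outside $S$ hits $k$ during $I$.*

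*Proof.* In (a), node $i\in S$ learns nothing about $k$ before $t_0+c_i$, unless a message tells it. Thus no mailbox depends on $k$ before $t_0+\theta$. The guessing bound applies with the empty list.

In (b), each node outside $S$ has at most $J$ download slots contained in $I$. Their outcomes determine its queries, so the guessing bound applies again.

In (c), let $\Pi$ record the recipient and content of every upload slot of a node of $S$ contained in $I$. Each node contributes at most $J$ entries, and $\Pi$ determines all queries outside $S$ during $I$.

Each entry of node $i$ is a function of $u_i$ and of earlier entries. Every event $\{\Pi=\Pi_0\}$ is therefore a product set, and the shares are independent given $\Pi$. Given the other shares $u_{-i}$, the entries of node $i$ determine $\Pi$. Since $u_i$ is independent of $u_{-i}$, the mutual information satisfies

$$
\mathsf I(u_i;\Pi)\le\mathsf I(u_i;\Pi\mid u_{-i})\le\tfrac d{32}\ln2.
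$$

We use the entropy power inequality in the following form [19]. For independent random vectors $X_1,\dots,X_s$ with bounded densities and finite second moments, differential entropy satisfies

$$
\mathsf h\Big(s^{-1/2}\sum_iX_i\Big)\ge\frac1s\sum_i\mathsf h(X_i).
$$

Apply it to $X_i=\sqrt s\,u_i$, conditionally on each value of $\Pi$ of positive probability. Each $X_i$ has the same unconditional law as $k$, so

$$
\mathsf I(k;\Pi)\le\frac1s\sum_{i\in S}\mathsf I(u_i;\Pi)\le\tfrac d{32}\ln2\le0.07D.
$$

If $k$ and $\Pi$ were independent, a hit would have probability at most $e^{-2D}$. Data processing for relative entropy then bounds its true probability by $(0.07D+\ln2)/(2D)\le1/20$. ∎

**The ideal run.** Obtain $h_i^{(j)}$ from $h_i$ by three changes:

- set $a_l=0$ for all $l\ge j$;
- delete $W_{1/4}(y_l-\ell_l)$ for all $l\ge j$;
- delete the $j$th summand of $H_3$.

Then $e_l$ and the $l$th entry of $\pi(\mathbf e)$ vanish for $l>j$. Apart from data of index below $j$, the function $h_i^{(j)}$ depends only on $u_{i,j}$ if $i\in S$. If $i\notin S$, it depends only on $k_j$ and $k'_j$, through the $j$th summand of $H_2$.

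The *ideal run* has $N$ stages. Stage $j$ starts at time $t_j$, with $t_1=0$, and queries begun in it are answered using $h_i^{(j)}$. It ends at $t_{j+1}=t_j+\theta$, unless a node of $S$ begins a query that hits $k'_j$ before then. In that case it ends *early*, at that moment. Stages are the half-open intervals $[t_j,t_{j+1})$ and may be empty.

**Lemma 10 (Stage length).** *Each stage ends early with probability at most $1/10$.*

*Proof.* Condition on the data of index below $j$ and on the coins of queries begun before $t_j$. This fixes $t_j$ and all earlier operations. The data of index $j$ and the remaining coins keep their original laws.

Continue using $h_i^{(j)}$ throughout $I=[t_j,t_j+\theta)$. We bound the probability that $S$ hits $k'_j$ in this continuation. Call an answer *blind* if it equals the answer obtained after deleting the $j$th summand of $H_2$. Answers are blind at nodes of $S$, at queries that miss $k_j$, and at queries with coin $0$. The run in which all answers are made blind is independent of $k'_j$, so it hits $k'_j$ with probability at most $e^{-2D}$.

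*Configurations (a)–(c).* Lemma 9 applies to the blind run. With probability at least $19/20$, no node outside $S$ hits $k_j$ in it, and then it coincides with the continuation.

*Configuration (d) with $\theta=\theta_1$.* At most $n\theta/c_{\min}$ queries start and finish in $I$. With probability at least $19/20$ all their coins are $0$, and again the two runs coincide during $I$.

*Configuration (d) with $\theta=\theta_2$.* Count only slots contained in $I$. Each node has at most $\theta K/\tau_{\min}\le K$ upload slots. Call a node outside $S$ *informed* once more than $J$ messages from these slots have entered its mailbox. At most $64wn\theta/\tau_{\min}$ nodes ever become informed.

Fix the coins. Up to and including its first hit of $k_j$, a node outside $S$ acts on blind answers only. Its queries are then determined by the senders, slot numbers and contents of the messages in its mailbox. By the guessing bound, except with probability $e^{-2D}$, no node outside $S$ hits $k_j$ while uninformed.

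Call a node *lucky* once it completes a query with coin $1$ that it began while informed. A coin is independent of everything preceding its query. The expected number of lucky nodes is therefore at most $\alpha\cdot(64wn\theta/\tau_{\min})\cdot(\theta/c_{\min})$, and the expected number of their upload slots is at most

$$
\frac{64wn\alpha\theta^3K}{\tau_{\min}^2c_{\min}}=\frac{4096w^2n\alpha\theta^3}{\tau_{\min}^2c_{\min}}\,J\le\frac J{20}.
$$

With probability at least $19/20$, there are at most $J$ such slots.

When both events hold, nodes that are not lucky have received only blind answers. Given $k_j$ and the coins, we can then simulate all queries of $S$ without knowing $k'_j$. We simulate each node with blind answers until it becomes lucky, and afterwards read its uploads from a common list of at most $J$ entries. The simulation sees all messages and coins, so it knows who is informed and who is lucky. The guessing bound now applies to $k'_j$.

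In every case, the probability of an early end is at most $1/20+2e^{-2D}\le1/10$. ∎

### C.3 Completing the proof

**The ideal run is the real run.** Queries in stages $1,\dots,l$ of the ideal run are independent of $\ell_l$. For a fixed $y$, the event $\|y-\ell_l\|\le1/2$ requires $y\ne0$ and $\langle\ell_l,y/\|y\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality it has probability at most $e^{-3m/8}$.

Thus, except with probability $QNe^{-3m/8}\le1/100$, every query in every stage $j$ satisfies $\|y_l-\ell_l\|>1/2$ for all $l\ge j$. By definition, queries of $S$ in stage $j$ also miss $k'_j$. Hence $h_i^{(j)}=h_i$ in a neighborhood of each query, and the ideal and real runs agree before $t_{N+1}$.

**Many stages are long.** By Lemma 10 and Markov's inequality, more than $N/2$ stages end early with probability at most $1/5$. Otherwise $t_{N+1}\ge N\theta/2$.

Suppose the protocol stops before time $N\theta/2$. With probability at least $1-0.01-0.01-0.2>1/3$, the data are good and all outputs have $a_N=0$. By Lemma 7, these outputs are not stationary. This holds for every seed, so on some good instance the randomized protocol fails with probability above $1/3$. Therefore

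$$
T^*(K)\ge N\theta/2.\tag{3}
$$

**A single exchange.** In (a)–(c) we also have $T^*(K)\ge\theta$, even if $N=0$. To see this, take $D=d$ and one key $k$, and let

$$
f_i(x)=\tfrac L2\|x\|^2-32n\varepsilon\langle u_i,x\rangle,
$$

with $u_i=0$ outside $S$. With probability at least $0.99$ we have $\|k\|\le2$, and then the initial gap is at most $2048\varepsilon^2/L\le\Delta$. A point $x$ is $\varepsilon$-stationary exactly when $Lx/(32\varepsilon)$ hits $k$, so Lemma 9 gives the claim. Together with (3), this yields

$$
T^*(K)\gtrsim\theta\,(1+\rho/B)\qquad\text{in (a)–(c)}.\tag{4}
$$

**Choosing $s$.** Taking $s=1$ in the three cases of (4) gives $T^*(K)\gtrsim\Lambda/w$. For any $\omega_1\ge\dots\ge\omega_n\ge0$,

$$
\sum_i\omega_i\le3\sum_{s\le n/2}\omega_s\le3(1+\ln n)\max_{s\le n/2}s\,\omega_s.
$$

Apply this to the sorted values of $c_i+\tau_i/K$, of $\delta_i$ and of $\tau_i^2$. With the maximizing $s$, the three cases of (4) show that $T^*(K)$ is at least a constant times each of

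$$
\frac{\rho\,(\bar c+\bar\tau/K)}{\log n},\qquad\frac{\rho\,\bar\delta}{w\log n},\qquad\frac{\rho\,\|\tau\|_2}{nw\sqrt{\log n}}.
$$

This proves the first two terms of the theorem.

**Noise.** In (d), we have $N\gtrsim\rho$ and $c_{\min}/(n\alpha)\ge v_0/C_4$. Since $(\tau_{\min}^2v_0)^{1/3}\le\max\{\tau_{\min},v_0\}$, definition (2) gives

$$
\theta\gtrsim\frac{v_0+(\tau_{\min}^2v_0)^{1/3}}w.
$$

Substituting into (3) proves the last term. ∎
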